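\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Ah}{\widehat{\mathbf{A}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Light Cone Reconstruction When States Touch:\\
Necessary and Sufficient Conditions and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the predictive states of a continuous-valued spatio-temporal
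field can be recovered from one realization. The consistency theorem of Goerg
and Shalizi needs a gap between states, which forces them to be finite unions
of boxes. We remove the gap. For locally Markov fields with finitely many
distinguishable states, uniformly consistent recovery is possible if and only
if the allowed shapes of the states have finite VC dimension $V$ along
axis-parallel lines. With $N$ light cones of $d$ sites each, the fraction of
misassigned cones is then of order $V(\log N/N)^{1/d}$. This rate is optimal,
including the logarithm. It needs no stationarity, mixing, recurrence or
densities. The same estimator assigns every cone correctly for a class of
fields which strictly contains that of Goerg and Shalizi and includes their
simulation model.
\end{abstract}

\section{Introduction}

Images of the brain, maps of the weather and recordings of chemical patterns
all give a single, strongly dependent realization of a random field. One way to
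forecast such a field is to sort its local histories into predictive states,
putting two histories together when they give the same distribution for what
happens next.

\citet{GS12} introduced LICORS to do this for continuous values. Their main
theorem says that, with probability tending to one, all observed histories are
sorted correctly. It assumes that predictive distributions vary continuously
with the history and that distinct ones are far apart, so different states can
never touch. It also assumes bounded densities, well-populated neighborhoods
and the existence of suitable two-sample tests. Even a threshold rule with
Gaussian noise, such as the one they simulate, is excluded.

Our starting point is that finiteness of the state space already regularizes
the data. Every value of the field is a fresh draw from one of a few
distributions. However strong the dependence, a local history is therefore one
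of a bounded number of vectors with independent coordinates. It follows that
the shape of a state has to be controlled only one coordinate at a time. We
show that this control is both necessary and sufficient, and find the optimal
error rate. We also extend exact recovery as far as it can go for a given
reference measure.

Section~\ref{sec:setting} sets up the problem, and Section~\ref{sec:est}
describes the estimator. Section~\ref{sec:cons} states the main result
(Theorem~\ref{thm:main}), the matching lower bounds, and a finite-sample
theorem for separated states and longer horizons. Section~\ref{sec:ex} gives
examples, and Section~\ref{sec:disc} discusses earlier work. All proofs are in
the Supplementary Material.

\section{Local Prediction and the Shape of States}
\label{sec:setting}

\subsection{Setting and Notation; Light Cones}

A site $v=(\mathbf r,t)$ is a point of a regular lattice together with an
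integer time. It carries a real value $X_v$. Its \textbf{past light cone}
consists of the sites $(\mathbf u,s)$ with $1\le t-s\le h_p$ and
$\norm{\mathbf r-\mathbf u}\le c(t-s)$. We write $d\ge2$ for the number of
these sites and $L_v\in\R^d$ for the vector of their values. Except in
\S\ref{sec:gap}, the future to be predicted is $X_v$ itself. This is the case
$h_f=0$ of \citet{GS12}.

\begin{assumption}[Local Markov dynamics]\label{ass:markov}
The values at times $t\le0$ are arbitrary. For $t\ge1$, given all earlier
values, the values at time $t$ are independent, and $X_v$ has distribution
$\epsilon(L_v)$, where $\epsilon$ is a Borel probability kernel.
\end{assumption}

\citet{GS12} state only the invariance of the conditional distributions, but
their proof also treats the futures as conditionally independent. Later work
assumes the corresponding factorization explicitly \citep{GS13,MS17}.
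Assumption~\ref{ass:markov} implies neither stationarity nor ergodicity.

We observe $(L_v,X_v)$ for $v$ in a non-random \textbf{window} $W$ of $N$ sites
with $t>h_p$. The window may have any shape. For $E\subseteq\R^d$, let $n_E$ be
the number of $v\in W$ with $L_v\in E$. A sequence of windows \emph{grows
regularly} if its sizes satisfy $N_i\to\infty$ and $N_{i+1}\le\Lambda N_i$ for
some constant $\Lambda$.

\subsection{Predictive States}

The \textbf{predictive states} are the level sets of $\epsilon$. Let $\A$ be
the $N\times N$ matrix with $A_{vv'}=1$ if $\epsilon(L_v)=\epsilon(L_{v'})$ and
$A_{vv'}=0$ otherwise. An estimator returns a partition of $W$, with matrix
$\Ah$.

\begin{definition}[Recovery error]
$\err(\Ah)$ is the smallest fraction of the $N$ cones which must be deleted to
make $\Ah$ and $\A$ agree on the rest.
\end{definition}

Thus $\err(\Ah)=0$ means $\Ah=\A$. Prior knowledge about the states is
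expressed by a non-empty class $\C$ of Borel subsets of $\R^d$. The
\emph{traces} of $\C$ on a finite set are the restrictions of the indicators
$1_C$, $C\in\C$, to that set. The set is \emph{shattered} if every binary
labeling is a trace.

\begin{definition}[Line dimension]
The line dimension of $\C$ is the supremum of the sizes of shattered sets which
lie on a line parallel to a coordinate axis.
\end{definition}

This quantity is known in learning theory under other names
(\S\ref{sec:related}). Moving along such a line means changing one site of the
past cone while holding the others fixed. Convex sets have line dimension $2$,
although their VC dimension is infinite.

We assume throughout that, for each $y\in\{0,1\}^k$, the $k$-tuples of points
on which $y$ is a trace form a universally measurable set. This holds whenever
$\C$ has a jointly Borel parametrization, and it makes our estimator
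universally measurable.

\section{Estimating Predictive States}
\label{sec:est}

Like LICORS, our estimator first clusters the past cones and then merges
clusters whose futures look alike. Its inputs are a class $\C$ of line
dimension at most $V\ge1$, a bound $M\ge2$ on the number of states, and a
\textbf{dictionary} $\pi_1,\pi_2,\ldots$ of finite Borel partitions of $\R^d$.
The default dictionary lists all partitions whose cells are Boolean
combinations of half-spaces with rational coefficients. Take
$N\ge\max(4,d,M)$, and put
\begin{equation}\label{eq:settings}
\gamma=\Bigl(\frac{\log N}{N}\Bigr)^{1/d},\qquad
n=\lfloor1/\gamma\rfloor,\qquad
B=36\cdot13^d\,M^{d+1}VN\gamma .
\end{equation}

To compare futures we use the feature map $\varphi:\R\to\mathcal H$ of the
Gaussian kernel, $\langle\varphi(x),\varphi(x')\rangle=e^{-(x-x')^2/2}$. It has
$\norm{\varphi}=1$, and $P\mapsto\int\varphi\,dP$ is injective \citep{Gretton}.
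Write $Y_v=\varphi(X_v)$, and let $\bar Y_E$ be the average of $Y_v$ over the
cones in $E$.

\subsection{Partitioning Past Cones: One Coordinate at a Time}
\label{sec:grid}

A \textbf{grid} is a product $G=G_1\times\dots\times G_d$, where each $G_i$ is
a list of $n$ real numbers. We extend a labeling of $G$ to $\R^d$ one axis
after another. Each step passes its mistakes to the next, so the rule used on a
line has to tolerate wrong labels.

\begin{lemma}[Prediction from corrupted labels]\label{lem:loo}
Let $T$ be finite and let $\emptyset\ne H\subseteq\{0,1\}^T$ have VC dimension
at most $V$. There is a rule for guessing any one coordinate of
$y\in\{0,1\}^T$ from the others which is wrong at no more than $18V+12k$
coordinates, where $k$ is the Hamming distance from $y$ to $H$. The rule does
not depend on $k$.
\end{lemma}

Given $f_0:\R^d\to\{0,1\}$, define $f_1,\dots,f_d$ as follows. To find
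$f_i(\ell)$, let $T$ consist of $\ell$ and the points obtained by replacing its
$i$th coordinate with an entry of $G_i$. If that coordinate is already in
$G_i$, put $f_i(\ell)=f_{i-1}(\ell)$. Otherwise, guess $f_{i-1}(\ell)$ from the
values of $f_{i-1}$ on $T\setminus\{\ell\}$, using Lemma~\ref{lem:loo} with $H$
the traces of $\C$ on $T$, and let $f_i(\ell)$ be the guess. Unwinding the
recursion shows that $f_d$ depends on $f_0$ only through its restriction $y$ to
$G$. We write $F[G,y]=\{f_d=1\}$.

\begin{lemma}[Extrapolation from a grid]\label{lem:grid}
Let the $dn$ entries of $G$ be IID from any distribution $\nu$ on $\R$. If $y$
is the trace of $C\in\C$ on $G$, then
\[
\E\,\nu^d\bigl(F[G,y]\,\triangle\,C\bigr)\le\frac{2\cdot13^d\,V}{n+1}.
\]
\end{lemma}

We now list the \textbf{candidate} partitions. First come those of
$\pi_1,\dots,\pi_N$ which have at most $M$ cells, in dictionary order. Then
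come the grid partitions, in any fixed order. To form one, choose a grid whose
entries are values appearing in the observed past cones, and traces
$y_1,\dots,y_q$ of $\C$ on it, with $0\le q<M$. Assign $\ell$ to the first $j$
with $\ell\in F[G,y_j]$, and to cell $q+1$ if there is none.

For each candidate $\pi$ let
\[
\mathrm{RSS}(\pi)=\sum_{E\in\pi}\ \sum_{v\in W:\,L_v\in E}\norm{Y_v-\bar Y_E}^2 .
\]
The initial clustering $\widehat\pi$ is the first candidate whose RSS is within
$4B$ of the minimum.

\subsection{Merging Clusters into Predictive States}
\label{sec:merge}

Give each occupied cell $E$ of $\widehat\pi$ the radius
$\rho_E=\sqrt{21B/n_E}$. Say that $E$ and $E'$ \emph{agree} if
\begin{equation}\label{eq:agree}
\norm{\bar Y_E-\bar Y_{E'}}\le\rho_E+\rho_{E'} .
\end{equation}
Each cell points to the most populous cell with which it agrees, possibly
itself, with ties broken by a fixed order. Two cones get the same estimated
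state when their cells point to the same cell. This defines $\Ah$.

\section{Consistency}
\label{sec:cons}

\subsection{Assumptions}

\begin{assumption}[Finitely many states]\label{ass:finite}
There are $m\le M$ states $C_1,\dots,C_m$, with predictive distributions
$P_1,\dots,P_m$.
\end{assumption}

Let $\mu_j=\int\varphi\,dP_j$ and $\Delta=\min_{j\ne k}\norm{\mu_j-\mu_k}$, with
$\Delta=1$ if $m=1$. Then $\Delta>0$ automatically. The estimator does not know
$\Delta$.

\begin{assumption}[Shape of the states]\label{ass:shape}
The states $C_1,\dots,C_{m-1}$ belong to $\C$.
\end{assumption}

We compare these with the assumptions of \citet{GS12}. Their bounded
conditional distributions give (i) below. Their continuous histories and
distinguishable states together give (ii). Their moment condition on
neighborhood sizes gives (iii). Here $S_{\min}(N,\delta)$ is the minimum over
$v\in W$ of the number of $v'\in W$ with $\norm{L_v-L_{v'}}<\delta$, in the
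Euclidean norm.

\begin{proposition}[A gap forces boxes]\label{prop:boxes}
Let a field satisfy Assumption~\ref{ass:markov} and take values in the support
$\mathcal X$ of a probability measure $\nu$. Suppose that
\begin{enumerate}
\item[(i)] every predictive distribution has a $\nu$-density between constants
$\iota>0$ and $\kappa<\infty$;
\item[(ii)] configurations in $\mathcal X^d$ less than $\delta$ apart have the
same predictive distribution;
\item[(iii)] $S_{\min}(N,\delta)\to\infty$ in probability along regularly
growing windows.
\end{enumerate}
Then there are finitely many states in $\mathcal X^d$. Each is the intersection
of $\mathcal X^d$ with a finite union of boxes whose endpoints are rational or
infinite.
\end{proposition}

\subsection{Recovering Unknown States}

Let $\theta_v=\int\varphi\,d\epsilon(L_v)$ and $\xi_v=Y_v-\theta_v$. We regard
$Y$, $\theta$ and $\xi$ as elements of the Hilbert space $\mathcal H^W$. For a
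partition $\pi$, let $\Pi_\pi$ be the orthogonal projection which averages over
its cells. Let $\pi^+$ be the common refinement of $\pi$ and the states.

The candidates are built from the same data on which they are judged, and later
cones contain earlier futures. The next two lemmas deal with both kinds of
dependence.

\begin{lemma}[No candidate fits the noise]\label{lem:noise}
Under Assumptions~\ref{ass:markov} and~\ref{ass:finite}, with probability at
least $1-e^{-N\gamma}$, every candidate has $\norm{\Pi_{\pi^+}\xi}^2\le B$.
\end{lemma}

\begin{lemma}[Some candidate fits the states]\label{lem:approx}
Under Assumptions~\ref{ass:markov}, \ref{ass:finite} and~\ref{ass:shape}, with
probability at least $1-2/N$, some candidate has
$\norm{\theta-\Pi_\pi\theta}^2\le B$.
\end{lemma}

\begin{theorem}[Recovery without a gap]\label{thm:main}
Let Assumptions~\ref{ass:markov} and~\ref{ass:finite} hold.
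\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:shape}, for every window, with probability
at least $1-3/N$,
\begin{equation}\label{eq:rate}
\err(\Ah)\le\frac{13^{d+4}M^{d+2}}{\Delta^2}\;
V\Bigl(\frac{\log N}{N}\Bigr)^{1/d}.
\end{equation}
\item[(b)] Fix a field whose predictive distributions are mutually absolutely
continuous. Suppose that some dictionary entry with at most $M$ cells refines
the partition into states, up to $P_1^d$-null sets. Then, for all large $N$,
\[
\PP(\Ah\ne\A)\le2e^{-\sqrt N}.
\]
The same holds if $M=M_N\to\infty$ with $M_N^{d+2}\gamma\to0$, so no bound on
$m$ has to be known.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:boxes}, part (b) with the default dictionary covers
every field in our setting which meets the assumptions of \citet{GS12}. It
strengthens their conclusion to a summable error bound. It also drops their
continuity, their density bounds, their conditions on sample sizes and their
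assumption that tests exist. Part (a) goes further. The distributions may be
mutually singular, states may be transient, and the field, $M$, $V$ and
$\Delta$ may all change with $N$.

\subsection{Limits of Recovery}

\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold for every estimator. All fields in them satisfy
Assumptions~\ref{ass:markov}, \ref{ass:finite} and~\ref{ass:shape} with $M=2$.
\begin{enumerate}
\item[(a)] Let $\C$ consist of the finite sets with at most $V$ points on each
axis-parallel line. This class has line dimension $V$. There are $c_d>0$ and
$N_d$, depending only on $d$, such that for every window with $N\ge N_d$ and
$2\le V\le N^{1/(2d)}$, some field with $\Delta\ge1/8$ has
\[
\PP\Bigl(\err(\Ah)\ge c_dV\Bigl(\frac{\log N}{N}\Bigr)^{1/d}\Bigr)\ge\frac12 .
\]
\item[(b)] If $\C$ has infinite line dimension, then for every window with
$N\ge2d^2$, some field with $\Delta\ge1/8$ has $\E\err(\Ah)\ge(4d)^{-2d}/16$.
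\item[(c)] Let $\nu$ be a distribution on $\R$, and suppose that $\C$ is
uncountable modulo $\nu^d$-null sets. Along any regularly growing windows,
$\PP(\Ah\ne\A)\not\to0$ for some fixed field whose predictive distributions
have $\nu$-densities in $[1/2,2]$.
\end{enumerate}
\end{theorem}

So the dependence of \eqref{eq:rate} on $N$ and $V$ cannot be improved. The two
theorems also characterize both kinds of consistency.

\begin{corollary}[Necessary and sufficient conditions]\label{cor:iff}
Consider the finite-state fields which satisfy Assumptions~\ref{ass:markov}
and~\ref{ass:shape}, observed on regularly growing windows.
\begin{enumerate}
\item[(a)] Fix $M\ge2$ and $0<\Delta_0\le1/8$. Some estimator has
$\E\err(\Ah)\to0$ uniformly over the fields with $m\le M$ and
$\Delta\ge\Delta_0$ if and only if $\C$ has finite line dimension.
\item[(b)] Fix $\nu$. Some estimator has $\PP(\Ah\ne\A)\to0$ for each field
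whose predictive distributions are equivalent to $\nu$ if and only if $\C$ is
countable modulo $\nu^d$-null sets.
\end{enumerate}
\end{corollary}

\subsection{Separated States: Unknown Gap and Longer Horizons}
\label{sec:gap}

\citet{GS12} also allow longer futures and very many states. When there is a
gap, a simpler procedure handles both, without knowing the gap. In this
subsection the future of $v$ may be any random vector, $\epsilon(L_v)$ is its
predictive distribution, and $Y_v$ is its image under a map into the unit ball
of a separable Hilbert space. We replace the earlier assumptions by the
following one.

\begin{assumption}[Sequentially independent futures]\label{ass:lists}
$W$ can be split into $w$ non-random lists such that the future of $v$ has
distribution $\epsilon(L_v)$ given $L_v$ and the pasts and futures which
precede $v$ in its list. The conditional means of $Y_v$ in different states are
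at least $\Delta$ apart.
\end{assumption}

Under Assumption~\ref{ass:markov}, with $h_f=0$, one list suffices. Several
lists play the role of discarding overlapping future cones.

Fix $\alpha\in(0,1)$. For $k=0,1,\ldots$, fix a maximal $2^{-k}$-separated
subset of $\R^d$. The open balls of radius $2\cdot2^{-k}$ around its points are
the \emph{level-$k$ balls}. To an occupied level-$k$ ball $E$ assign
\[
\rho_E=\sqrt{8wx_k/n_E},\qquad
x_k=\log\bigl(2\cdot5^dN^2(k+1)(k+2)/\alpha\bigr).
\]
The \emph{level-$k$ clusters} are the connected components obtained by joining
cones less than $4\cdot2^{-k}$ apart. An occupied ball of any level belongs to
a cluster if all its cones do. Two clusters are \emph{compatible} if every ball
of the first agrees, in the sense of \eqref{eq:agree}, with every ball of the
second. Take the smallest $k$ at which every cluster is compatible with itself,
and merge compatible clusters. If this does not define a partition, return any
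partition.

\begin{theorem}[Exact recovery of separated states]\label{thm:gap}
Under Assumption~\ref{ass:lists}, the following holds with probability at least
$1-\alpha$. If, for some $\delta=2^{-k}$, observed cones in different states
are at least $4\delta$ apart and $S_{\min}(N,\delta)>128\,wx_k/\Delta^2$, then
this procedure returns $\Ah=\A$.
\end{theorem}

The number of states is unrestricted. With $\alpha=1/N$, neighborhoods need
only of order $w\Delta^{-2}(\log N+d+\log\log(e/\delta))$ cones.

\section{Examples}
\label{sec:ex}

\paragraph{The LICORS test field.}
In the simulation of \citet{GS12}, $d=8$. A linear form in the past cone, with
coefficients $1/5$ and $-1/3$, is rounded to an integer $j$. The next value is
$\mathcal N(j,1)$ if $|j|<4$, and $\mathcal N(0,1)$ otherwise. The seven states
touch and their likelihood ratios are unbounded, so the original theorem does
not apply. Their partition is in the default dictionary, and
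Theorem~\ref{thm:main}(b) gives exact recovery. If the coefficients are unknown
real numbers, Theorem~\ref{thm:main}(a) applies, using the next example with
$K=4$.

\paragraph{Few switches per site.}
Let $\C$ consist of the Borel sets whose indicators change value at most $K$
times along each axis-parallel line. Its line dimension is at most $K+1$. Its
traces depend only on how the points are ordered in each coordinate, so the
measurability condition holds. The class contains all monotone Borel sets when
$K=1$ and all convex Borel sets when $K=2$.

For convex sets the contrast with ordinary classification is sharp. With IID
covariates from an arbitrary distribution, no uniform rate exists, because the
covariates may lie on a sphere. In a finite-state field,
Theorem~\ref{thm:main}(a) gives a uniform rate whatever the supports of the
predictive distributions are.

\section{Discussion}
\label{sec:disc}

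\subsection{Related Work}
\label{sec:related}

Local predictive states are due to \citet{Shalizi03}. The recovery problem, and
the plan of clustering and then merging, come from \citet{GS12}. \citet{GS13}
introduced soft assignments. \citet{MS17} bound the error of the estimated
predictive density, assuming that the state weights converge. For stationary
time series, \citet{LC21} study the convergence of predictive states, and
\citet{WS26} obtain rates for the conditional distribution. \citet{Sart}
estimates Markov transition densities in an empirical Hellinger loss without
mixing. These results do not bound the error of a recovered partition.

The closest work to Theorem~\ref{thm:main}(a) is in learning theory. Line
dimension is the linear VC dimension of \citet{HMS}. They show that it
characterizes uniform estimation of probabilities from IID data, for
distributions suitably dominated by the product of their marginals. Essentially
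the same quantity appears in \citet{LM19} and \citet{CM24}, where all tuples
formed from a sample are used. Building a grid from the data and counting its
traces line by line are ideas from this literature. Here there is one dependent
realization, the labels are hidden, and domination is derived from the
dynamics. To our knowledge, the sharp rate $V(\log N/N)^{1/d}$ for classes of
line dimension $V$ is also new. The exponent $1/d$ is familiar from
classification with regular boundaries and bounded covariate densities
\citep{SN06}.

Lemma~\ref{lem:loo} is built on the one-inclusion predictor of \citet{HLW};
\citet{Long} gave an earlier version for noisy labels. The union bound over
grids is a sample compression argument \citep{LW86}. Treating a dependent
observation as a choice among a few independent ones is the coupling idea of
smoothed analysis \citep{HRS,BRS}. Deciding among countably many hypotheses
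with finitely many errors goes back to \citet{Cover}. \citet{WS21} showed that
countability modulo null sets characterizes prediction with finitely many
errors from IID data, and Corollary~\ref{cor:iff}(b) is the counterpart of
their theorem for fields. The choice of scale in \S\ref{sec:gap} follows
\citet{Lepski}.

\subsection{Conclusion}

Predictive states can be recovered without a gap between them. Uniform recovery
depends only on how complicated a state can be when a single site of the past
is varied. Exact recovery depends only on whether the possible states are
countable up to null sets.

Several questions remain. The estimator of Section~\ref{sec:est} uses
exhaustive search and has large constants, so it shows what is statistically
possible and is not a practical algorithm. We do not claim that the dependence
of \eqref{eq:rate} on $M$ and $\Delta$ is optimal, and particular classes may
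allow faster rates than the worst class of their line dimension. Longer
horizons are treated only for separated states. Finally, we measure separation
by a kernel distance, where \citet{GS12} use Kullback--Leibler divergence and
assume a test. This makes no difference for a fixed finite-state field, but the
conditions differ when the field changes with $N$.

\begin{thebibliography}{99}
\bibitem[Block et~al.(2024)]{BRS} A.~Block, A.~Rakhlin and A.~Shetty. On the
performance of empirical risk minimization with smoothed data. \emph{COLT}, 2024.
\bibitem[Coregliano and Malliaris(2024)]{CM24} L.~N. Coregliano and
M.~Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294.
\bibitem[Cover(1973)]{Cover} T.~M. Cover. On determining the irrationality of
the mean of a random variable. \emph{Ann. Statist.} 1, 1973.
\bibitem[Goerg and Shalizi(2012)]{GS12} G.~M. Goerg and C.~R. Shalizi. LICORS:
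Light cone reconstruction of states for non-parametric forecasting of
spatio-temporal systems. arXiv:1206.2398.
\bibitem[Goerg and Shalizi(2013)]{GS13} G.~M. Goerg and C.~R. Shalizi. Mixed
LICORS: A nonparametric algorithm for predictive state reconstruction.
\emph{AISTATS}, 2013.
\bibitem[Gretton et~al.(2012)]{Gretton} A.~Gretton, K.~Borgwardt, M.~Rasch,
B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{JMLR} 13, 2012.
\bibitem[Haghtalab et~al.(2021)]{HRS} N.~Haghtalab, T.~Roughgarden and
A.~Shetty. Smoothed analysis with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem[Haussler(1995)]{H95} D.~Haussler. Sphere packing numbers for subsets
of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem[Haussler et~al.(1994)]{HLW} D.~Haussler, N.~Littlestone and M.~K.
Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points.
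\emph{Inform. and Comput.} 115, 1994.
\bibitem[Holzman et~al.(2026)]{HMS} R.~Holzman, S.~Moran and A.~Shlimovich.
Uniform laws of large numbers in product spaces. Preprint, 2026.
\bibitem[Lepski(1990)]{Lepski} O.~V. Lepski. On a problem of adaptive
estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem[Littlestone and Warmuth(1986)]{LW86} N.~Littlestone and M.~K. Warmuth.
Relating data compression and learnability. Manuscript, 1986.
\bibitem[Livni and Mansour(2019)]{LM19} R.~Livni and Y.~Mansour. Graph-based
discriminators: Sample complexity and expressiveness. \emph{NeurIPS}, 2019.
\bibitem[Long(1999)]{Long} P.~M. Long. The complexity of learning according to
two models of a drifting environment. \emph{Machine Learning} 37, 1999.
\bibitem[Loomis and Crutchfield(2021)]{LC21} S.~P. Loomis and J.~P.
Crutchfield. Topology, convergence, and reconstruction of predictive states.
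arXiv:2109.09203.
\bibitem[Monta\~nez and Shalizi(2015)]{MS17} G.~D. Monta\~nez and C.~R.
Shalizi. The LICORS cabinet: Nonparametric light cone methods for
spatio-temporal modeling. arXiv:1506.02686.
\bibitem[Pinelis(1994)]{Pinelis} I.~Pinelis. Optimum bounds for the
distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1994.
\bibitem[Sart(2014)]{Sart} M.~Sart. Estimation of the transition density of a
Markov chain. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50, 2014.
\bibitem[Sauer(1972)]{Sauer} N.~Sauer. On the density of families of sets.
\emph{J. Combin. Theory Ser. A} 13, 1972.
\bibitem[Scott and Nowak(2006)]{SN06} C.~Scott and R.~Nowak. Minimax-optimal
classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory}
52, 2006.
\bibitem[Shalizi(2003)]{Shalizi03} C.~R. Shalizi. Optimal nonlinear prediction
of random fields on networks. \emph{Discrete Math. Theor. Comput. Sci.} AB, 2003.
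\bibitem[Wieck-Sosa and Shalizi(2026)]{WS26} M.~Wieck-Sosa and C.~R. Shalizi.
Generative sequence modeling for infinite memory processes via predictive
states. arXiv:2609.38524.
\bibitem[Wu and Santhanam(2021)]{WS21} C.~Wu and N.~Santhanam. Non-uniform
consistency of online learning with random sampling. \emph{ALT}, PMLR
132:1265--1285, 2021.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large Supplementary Material\end{center}

\section{Standard Facts}

\paragraph{F1 (Overlaps).} Each site lies in at most $d$ cones, so a cone meets
fewer than $d^2$ others. Greedy coloring splits $W$ into $d^2$ groups, each
with pairwise disjoint cones.

\paragraph{F2 (VC classes).} Let $H\subseteq\{0,1\}^T$ have VC dimension at
most $D$. Then $|H|\le\sum_{i\le D}\binom{|T|}{i}\le(|T|+1)^D$ \citep{Sauer}.
The edges of the cube with both ends in $H$ can be oriented so that all
out-degrees are at most $D$ \citep{HLW,H95}.

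\paragraph{F3 (Martingales).} A sum of $s$ martingale differences of norm at
most $2$ in a separable Hilbert space has norm above $\sqrt{8sx}$ with
probability at most $2e^{-x}$ \citep[Theorem~3.5]{Pinelis}. Suppose that terms
are selected predictably from at most $N$ such differences. The selected terms,
padded with zeros, are again martingale differences. By a union bound over $s$,
with probability at least $1-2Ne^{-x}$ their sum has norm at most $\sqrt{8sx}$,
where now $s$ is the number selected.

\paragraph{F4 (Visits).} Let Assumption~\ref{ass:markov} hold, and let $\nu$ be
a probability measure. If every predictive distribution is at least $\iota\nu$,
then $n_E$ stochastically dominates a binomial variable with
$\lceil N/d^2\rceil$ trials and success probability $\iota^d\nu^d(E)$. To see
this, let each site draw from $\nu$ with probability $\iota$, regardless of its
past, and use the largest group in F1. If every predictive distribution is at
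most $\kappa\nu$, then $\PP(L_v\in E)\le\kappa^d\nu^d(E)$ for $v\in W$. If all
are absolutely continuous with respect to $\nu$, then a $\nu^d$-null set almost
surely contains no observed cone. The last two statements follow by
conditioning on the sites of the cone in time order.

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Let $H_k$ be the set of vectors within Hamming distance $k$ of $H$. Suppose
that $H_k$ shatters $D$ points. Since $\sum_{i\le a}\binom Di\le4^a(5/4)^D$, F2
gives
\[
2^D\le\sum_{i\le V}\binom Di\cdot\sum_{i\le k}\binom Di\le4^{V+k}(5/4)^{2D}.
\]
As $(32/25)^6>4$, it follows that $D\le6(V+k)$. For each $k$, use F2 to orient
the edges within $H_k$ with out-degrees at most $6(V+k)$.

Now orient each edge of the whole cube as it is oriented in the smallest $H_k$
which contains both its ends. A vector $y$ at distance $k$ from $H$ has its
edges oriented by $H_k$ or by $H_{k+1}$. Its out-degree is therefore at most
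$12(V+k)+6\le18V+12k$. Hiding one coordinate of $y$ determines an edge, and we
guess the head of that edge. The number of wrong guesses is the out-degree
of~$y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Take $f_0=1_C$, let $\ell\sim\nu^d$ be independent of $G$, and put
$e_i=\PP(f_i(\ell)\ne1_C(\ell))$. Condition on $G_1,\dots,G_{i-1}$ and on all
coordinates of $\ell$ but the $i$th. This fixes the function $f_{i-1}$ and a
line. The entries of $G_i$ and the $i$th coordinate of $\ell$ give $n+1$ IID
points on that line. Let $k$ count those at which $f_{i-1}\ne1_C$, so that
unconditionally $\E k=(n+1)e_{i-1}$.

Let each of the $n+1$ points in turn play the role of $\ell$. A repeated point
has its label copied. By Lemma~\ref{lem:loo}, at most $18V+12k$ of the other
points have their $f_{i-1}$-label guessed wrongly. Exchangeability gives
\[
\PP\bigl(f_i(\ell)\ne f_{i-1}(\ell)\bigr)\le\frac{18V}{n+1}+12e_{i-1}.
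\]
Hence $e_i\le13e_{i-1}+18V/(n+1)$. Since $e_0=0$, we get
$e_d\le\frac32\,13^dV/(n+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boxes}]
Put two points of $\mathcal X$ in the same class if a chain in $\mathcal X$
with steps shorter than $\delta$ joins them. Each class is the intersection of
$\mathcal X$ with an interval and has positive $\nu$-measure. Distinct classes
are at least $\delta$ apart. Call a product of $d$ classes a block. Changing
one coordinate at a time and using (ii) shows that $\epsilon$ is constant on
each block. Distinct blocks are at least $\delta$ apart.

Suppose there are infinitely many classes. Then there are blocks $E$ with
$u=\nu^d(E)>0$ arbitrarily small. Choose a window with $1\le Nu\le\Lambda$. By
F4,
\[
\PP(n_E\ge1)\ge c_0:=1-e^{-\iota^d/d^2},\qquad \E n_E\le\kappa^d\Lambda .
\]
By Markov's inequality, $1\le n_E\le2\kappa^d\Lambda/c_0$ with probability at
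least $c_0/2$. On this event $S_{\min}(N,\delta)\le n_E$. This happens for
arbitrarily large $N$, contradicting (iii). So there are finitely many classes,
and we can separate them at rational points.
\end{proof}

\paragraph{Notation for the next two proofs.}
Let $\sigma_v$ be the index of the state containing $L_v$. Under
Assumptions~\ref{ass:markov} and~\ref{ass:finite} we may construct the field as
\begin{equation}\label{eq:array}
X_v=Z_{v,\sigma_v},
\end{equation}
where the $Z_{v,j}\sim P_j$ are independent of each other and of the initial
values. Let $U$ be the union of the observed cones, so $|U|\le dN$. A
\emph{code} assigns to each of the $dn$ entries of a grid a pair
$(u,j)\in U\times\{1,\dots,m\}$, and stands for the grid with entries
$Z_{u,j}$. There are at most $(dNM)^{dn}\le N^{3dn}$ codes, they are not
random, and every grid used by the estimator has one. For a given code, $I$ is
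the set of sites it uses, and $Z_I=(Z_{u,j})_{u\in I,\,j\le m}$.

Put $x=4dMVN\gamma$. Because $d\ge2$,
\begin{equation}\label{eq:sizes}
\log N\le n\log N\le n^{d-1}\log N\le N\gamma,\qquad \sqrt N\le N\gamma .
\end{equation}
Also $5+3dn+MVn^{d-1}\le\frac{13}{4}dMVn^{d-1}$, and so
\begin{equation}\label{eq:union}
N^{5+3dn+MVn^{d-1}}e^{-x}\le e^{-N\gamma}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Fix a code, and let $E\subseteq\R^d$ be a set determined by $Z_I$. List
$W\setminus I$ in time order. Before reaching $v$, reveal the initial values,
$Z_I$, all $Z$ variables at earlier times, and those of the sites already
listed. These determine $L_v$, $\sigma_v$ and $E$, and are independent of
$(Z_{v,j})_j$. So the $\xi_v$ are martingale differences of norm at most $2$,
and the selection $L_v\in E$ is predictable. The sites of $W\cap I$ contribute
at most $2\min(|I|,n_E)\le2\sqrt{xn_E}$ to the sum below. By F3, with
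probability at least $1-2Ne^{-x}$,
\begin{equation}\label{eq:cell}
\Bigl\lVert\sum_{v\in W:\,L_v\in E}\xi_v\Bigr\rVert
\le(\sqrt8+2)\sqrt{xn_E}\le5\sqrt{xn_E}.
\end{equation}
The same holds for a non-random $E$, with $I=\emptyset$.

A grid is covered by $n^{d-1}$ axis-parallel lines with at most $n$ grid points
each. By F2 it carries at most $N^{Vn^{d-1}}$ traces. Each code therefore gives
at most $MN^{MVn^{d-1}}$ partitions, which we can enumerate as functions of
$Z_I$. The dictionary adds at most $N$ partitions, and each $\pi^+$ has at most
$M^2$ cells. So \eqref{eq:cell} fails for one of these cells with probability
at most
\[
2Ne^{-x}M^2\bigl(MN^{3dn+MVn^{d-1}}+N\bigr)\le e^{-N\gamma},
\]
by \eqref{eq:union}. Otherwise, squaring \eqref{eq:cell}, dividing by $n_E$ and
summing over occupied cells gives $\norm{\Pi_{\pi^+}\xi}^2\le25M^2x\le B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
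For a grid $G$, let $y_j$ be the trace of $C_j$ on $G$, and put
\[
D(G)=\bigcup_{j<m}F[G,y_j]\,\triangle\,C_j .
\]
Outside $D(G)$, the partition formed from $y_1,\dots,y_{m-1}$ assigns every
point to its own state. For non-empty $J\subseteq\{1,\dots,m\}$, let
$\nu_J=|J|^{-1}\sum_{j\in J}P_j$. Call $G$ \emph{good for $J$} if
\[
\nu_J^d(D(G))\le\eta:=4\cdot13^dMV\gamma .
\]
Let $R=M+\lceil\log_2N\rceil\le2M\log N$. Let $J^*$ be the random set of those
$j$ with $\sigma_u=j$ for at least $Rdn$ sites $u\in U$.

\emph{Step 1: the data contain a good grid.} We claim that, with probability at
least $1-1/N$, either $J^*$ is empty or some grid of observed values is good
for $J^*$. This event depends only on the field, so we may compute its
probability under another construction. For each $j$ draw an infinite IID
sequence from $P_j$. Go through $U$ in time order, and let each site take the
next unused term of the sequence for its state. Other sites follow
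\eqref{eq:array}. The field has the same law as before.

Fix $J$. Fill $R$ grids entry by entry, each time choosing $j$ uniformly from
$J$ and reading the next term of sequence $j$, starting from its beginning.
These grids are independent, with IID entries from $\nu_J$. By
Lemma~\ref{lem:grid}, $n+1\ge1/\gamma$ and Markov's inequality, each is good
for $J$ with probability at least $1/2$. So every $J$ has a good grid, except
with probability $2^{M-R}\le1/N$. The grids for $J$ use only the first $Rdn$
terms of the sequences indexed by $J$. For $J=J^*$, all these terms are
observed values. This proves the claim.

\emph{Step 2: good grids err on few cones.} Return to \eqref{eq:array}. Fix a
code and a set $J$, condition on $Z_I$, and suppose that the coded grid $G$ is
good for $J$. For $v\in W$ whose cone $u_1,\dots,u_d$ avoids $I$, let $T_v$
indicate that
\[
(Z_{u_1,j_1},\dots,Z_{u_d,j_d})\in D(G)
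\quad\text{for some }(j_1,\dots,j_d)\in J^d .
\]
Its conditional probability is at most $|J|^d\nu_J^d(D(G))\le M^d\eta$. Within
each group of F1, the $T_v$ are conditionally independent. A sum $S$ of
independent indicators has $\E e^S\le e^{2\E S}$, so
$\PP(S>2\E S+x)\le e^{-x}$. Hence
\begin{equation}\label{eq:T}
\sum_vT_v\le2NM^d\eta+d^2x,
\end{equation}
except with probability $d^2e^{-x}$. By \eqref{eq:union}, with probability at
least $1-d^22^MN^{3dn}e^{-x}\ge1-1/N$, this holds for every code and every $J$
for which the coded grid is good.

\emph{Step 3: counting.} At most $MRd^2n\le2d^2M^2N\gamma$ cones contain a site
$u$ with $\sigma_u\notin J^*$. If $J^*$ is empty these are all the cones, so
$N\le B$ and any candidate will do. Otherwise take the grid $G$ from Step~1 and
a code for it. At most $d^2n$ cones meet $I$. Any remaining cone with
$L_v\in D(G)$ has $T_v=1$ for $J=J^*$. By \eqref{eq:T},
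\[
n_{D(G)}\le\bigl(2d^2M^2+d^2+8\cdot13^dM^{d+1}V+4d^3MV\bigr)N\gamma
\le9\cdot13^dM^{d+1}VN\gamma=\frac B4 .
\]
Consider the vector which equals $\mu_j$ on the $j$th cell of the corresponding
candidate. It differs from $\theta$ only at these cones, and by at most $2$ at
each. So $\norm{\theta-\Pi_\pi\theta}^2\le B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the event of Lemma~\ref{lem:noise} holds and that some candidate
has $\norm{\theta-\Pi_\pi\theta}^2\le B$.

\emph{Error of the initial clustering.} Put
$a_\pi=\norm{\theta-\Pi_\pi\theta}$. Then
\[
\mathrm{RSS}(\pi)-\norm\xi^2
=a_\pi^2+2\langle\theta-\Pi_\pi\theta,\xi\rangle-\norm{\Pi_\pi\xi}^2 .
\]
The vector $\theta-\Pi_\pi\theta$ is constant on the cells of $\pi^+$, so the
inner product is at most $a_\pi\sqrt B$ in absolute value. Also
$\norm{\Pi_\pi\xi}^2\le\norm{\Pi_{\pi^+}\xi}^2\le B$. Therefore
\begin{equation}\label{eq:rss}
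\tfrac12a_\pi^2-3B\le\mathrm{RSS}(\pi)-\norm\xi^2\le2a_\pi^2+B .
\end{equation}
The minimum RSS is at most $\norm\xi^2+3B$, so
$\mathrm{RSS}(\widehat\pi)\le\norm\xi^2+7B$ and $a_{\widehat\pi}^2\le20B$. By
orthogonality,
\begin{equation}\label{eq:fit}
\norm{\Pi_{\widehat\pi}Y-\theta}^2
=a_{\widehat\pi}^2+\norm{\Pi_{\widehat\pi}\xi}^2\le21B .
\end{equation}

\emph{Error after merging.} For an occupied cell $E$ of $\widehat\pi$, let
$\mu_{j(E)}$ be a state mean nearest to $\bar Y_E$. By \eqref{eq:fit},
$\norm{\bar Y_E-\mu_{j(E)}}\le\rho_E$. Call $E$ large if $\rho_E<\Delta/4$,
that is, if $n_E>336B/\Delta^2$. By the triangle inequality, two large cells
agree exactly when they have the same $j(E)$. A large cell can point only to a
large cell. So two large cells are merged exactly when they have the same
$j(E)$.

Delete the cones in cells which are not large. There are at most
$336MB/\Delta^2$ of them. In each large cell $E$, delete the cones whose state
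is not $j(E)$. Each contributes at least $(3\Delta/4)^2$ to \eqref{eq:fit}, so
there are at most $38B/\Delta^2$ of them. On the remaining cones $\Ah=\A$, and
we have deleted at most
\begin{equation}\label{eq:deleted}
400MB/\Delta^2\le13^{d+4}M^{d+2}VN\gamma/\Delta^2
\end{equation}
cones.

\emph{Part (a).} By Lemmas~\ref{lem:noise} and~\ref{lem:approx} and
\eqref{eq:sizes}, the suppositions above hold with probability at least
$1-3/N$. Divide \eqref{eq:deleted} by $N$.

\emph{Part (b).} The measure $\min_jP_j$ is equivalent to each $P_j$. Write it
as $\iota\nu$, with $\nu$ a probability measure. Let $\pi_{k^*}$ be the given
dictionary entry, which is a candidate for large $N$. By F4,
$a_{\pi_{k^*}}=0$ almost surely. On the event of Lemma~\ref{lem:noise}, the
argument above therefore applies. By \eqref{eq:rss}, the RSS of $\pi_{k^*}$ is
within $4B$ of the minimum, so $\widehat\pi$ is one of
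$\pi_1,\dots,\pi_{k^*}$.

Consider the finitely many sets $E\cap C_j$, where $E$ is a cell of one of
these partitions. By F4 and the Chernoff bound, there is $b>0$ such that, with
probability $1-O(e^{-bN})$, each of them contains either no cone or at least
$bN$ cones. The deleted cones are those in a union of such sets, and by
\eqref{eq:deleted} they number $o(N)$. For large $N$, then, none is deleted.
The failure probability is at most $e^{-N\gamma}+O(e^{-bN})$, which is
eventually at most $2e^{-\sqrt N}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
In this proof, set
\[
n=\Bigl\lceil\Bigl(\frac{12d(d+1)N}{\log N}\Bigr)^{1/d}\Bigr\rceil,\quad
\lambda=\frac N{n^d},\quad V'=\lfloor V/2\rfloor,\quad
k=\Bigl\lfloor\frac{V'n^{d-1}}{4d}\Bigr\rfloor .
\]
All limits are uniform in $V$ and in the window. We have $\lambda\to\infty$,
and $n/V\ge N^{1/(3d)}$ for large $N$.

\emph{The fields.} Each value has the form $b+a\tau$, with a bit $b\in\{0,1\}$,
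a symbol $a\in\{1,\dots,n\}$ and a small $\tau>0$. Symbols are IID uniform at
all sites, including the initial ones. Initial bits are $0$. Given
$C\subseteq\{1,\dots,n\}^d$, the bit at $v$ is $1$ with probability $2/3$ if
the symbols in its cone form a vector in $C$, and with probability $1/3$
otherwise. As $\tau\to0$,
$\Delta\to\norm{\varphi(0)-\varphi(1)}/3>1/4$, so we can take $\Delta\ge1/8$.
Call $C$ admissible if it has at most $V'$ points on each axis-parallel line.
The configurations with symbols in $C$ then form a member of~$\C$.

Given an admissible set of fewer than $k$ points, at most $kd/V'$ lines are
full. So at least $n^d-kdn/V'-k\ge n^d/2$ new points can be added admissibly.
Draw $(c_1,\dots,c_k)$ uniformly from the admissible lists of distinct points,
and let $C=\{c_1,\dots,c_k\}$.

\emph{Most of $C$ cannot be found.} Let $\widehat C$ be any estimate with at
most $2k$ points. Given $c_2,\dots,c_k$, the point $c_1$ is uniform on a set of
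size at least $n^d/2$. Let $Q$ be the law of the data under
$C\setminus\{c_1\}$. Given all symbols, the bits are independent, and at most
$(d+1)N$ of them are observed. Each is affected by $c_1$ with probability
$n^{-d}$, and then contributes $\frac13\log2<\frac14$ to the Kullback--Leibler
divergence. So the divergence of the true law from $Q$ is at most
$(d+1)\lambda/4\le(\log N)/(48d)$. If the data came from $Q$, the event
$c_1\in\widehat C$ would have probability at most $4k/n^d\le N^{-1/(3d)}$.
Applying the data processing inequality to this event gives
\[
\PP(c_1\in\widehat C)\le\frac{(\log N)/(48d)+\log2}{(\log N)/(3d)}\le\frac18
\]
for large $N$. By symmetry and Markov's inequality,
\begin{equation}\label{eq:fano}
\PP\bigl(|\widehat C\cap C|\ge k/2\bigr)\le1/4 .
\end{equation}

\emph{A small error would find it.} By F1, the number of cones with a given
symbol vector has mean $\lambda$ and variance at most $d^2\lambda$. By the
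inequalities of Chebyshev and Markov, with probability $1-o(1)$ at least $3k/4$
points of $C$ have $\lambda/2$ or more cones, and at most $N/4$ cones have
symbols in $C$.

Flag the cones outside the largest estimated state. Let $\widehat C$ be the set
of symbol vectors with at least $\lambda/4$ flagged cones, replaced by
$\emptyset$ if it has more than $2k$ points. Suppose that the event just
described holds, and that $\Ah=\A$ after deleting at most $k\lambda/16=o(N)$
cones. The remaining cones outside $C$ number more than $N/2$, so they lie in
the largest estimated state. A remaining cone is thus flagged exactly when its
symbols are in $C$.

Every point wrongly included in $\widehat C$ accounts for at least $\lambda/4$
deleted cones. So does every omitted point of $C$ which has $\lambda/2$ or more
cones. There are at most $k/4$ points of these two kinds. Hence no replacement
occurs, and $|\widehat C\cap C|\ge k/2$.

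By \eqref{eq:fano}, $\err(\Ah)>k/(16n^d)$ with probability at least $3/4-o(1)$.
This holds on average over $C$, and so for some $C$. Finally,
$k/(16n^d)\ge V/(384dn)\ge c_dV\gamma$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
For large $K$, take $K$ shattered points on an axis-parallel line. Let
$z_1,\dots,z_K$ be their free coordinates and $a_1,\dots,a_{d-1}$ the fixed
coordinates of the line. By starting from a larger shattered set, we may assume
that no $z_k$ equals $0$, $1$ or an $a_i$. For each $\omega\in\{0,1\}^K$ choose
$C_\omega\in\C$ with trace $\omega$. For $j=1,2$ put
\[
P_j=\frac1{2d}\Bigl(\sum_{i<d}\delta_{a_i}+\frac1K\sum_{k\le K}\delta_{z_k}\Bigr)
+\frac12\,\mathrm{Bernoulli}(j/3).
\]
Then $\Delta=\norm{\varphi(0)-\varphi(1)}/6>1/8$, and the ratio of the two
mass functions lies in $[1/2,2]$. Draw $\omega$ uniformly. Start from zero
initial values, and use $P_1$ on $C_\omega$ and $P_2$ off it. Only the sites of
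$W$ and their ancestors at positive times matter. Their number $R$ is finite
and does not depend on $K$. We bound the average risk, so we may take the
estimator to be deterministic.

Fix $v,v'\in W$ with disjoint cones, and let $u,u'$ be the sites in the free
position of those cones. Let $\Omega$ be the event that both cones are among
the $K$ shattered points. On $\Omega$, write $X_u=z_k$ and $X_{u'}=z_{k'}$, so
that $A_{vv'}=1\{\omega_k=\omega_{k'}\}$.

Let $Q$ be the joint law of $\omega$ and the field when the sites whose cones
contain $u$ or $u'$ always use $P_1$. There are at most $2d$ such sites, so
$\PP\ge2^{-2d}Q$. Also $Q(\Omega)\ge(2d)^{-2d}$. Under $Q$, condition on
$\Omega$ and on the values at all $R$ sites except $u$ and $u'$. No factor of
the joint mass function depends on $(k,k')$. So $(k,k')$ is uniform and
independent of $\omega$, and $\widehat A_{vv'}$ is a fixed function $g(k,k')$.
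The conditional law of $\omega$ has density at most $2^R$ with respect to the
uniform law.

For uniform $\omega$, the variables $1\{\omega_k=\omega_{k'}\}$, $k<k'$, are
pairwise independent fair bits. By Chebyshev's inequality, $g$ is wrong on
fewer than a third of the pairs with probability $O(K^{-2})$, uniformly in $g$.
Under the conditional law this probability is $O(2^RK^{-2})$. For large $K$ we
get $Q(\widehat A_{vv'}\ne A_{vv'}\mid\Omega)\ge1/4$, and hence
$\PP(\widehat A_{vv'}\ne A_{vv'})\ge(4d)^{-2d}/4$.

At least half of the $N^2$ pairs have disjoint cones, and at most
$2N^2\err(\Ah)$ entries of $\Ah$ are wrong. So $\E\err(\Ah)\ge(4d)^{-2d}/16$ on
average over $\omega$, and hence for some $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
The measure $\nu$ is not a point mass. Let $\nu_1=\nu$, and let $\nu_2$ be
$\nu$ conditioned on a set with measure in $[1/2,1)$. Put
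$c_0=1-\exp(-2^{-d}d^{-2})$, and choose $\eta>0$ with $\eta d\le1/2$ and
$2^{d+1}(d+1)\Lambda\eta\le c_0/4$. The distributions
$P_j=(1-\eta)\nu+\eta\nu_j$ have densities in $[1/2,2]$. For $C\in\C$, consider
the field with IID initial values from $\nu$ which uses $P_1$ on $C$ and $P_2$
off it.

Suppose that $\PP(\Ah\ne\A)\to0$ for all these fields. Then, from some common
window onward, the error probability is at most $c_0/4$ for uncountably many
$C$ which have positive measure and are distinct modulo null sets. Since
$L^1(\nu^d)$ is separable, one such $C$ is a limit of others. Take another,
$C'$, with $u=\nu^d(C\triangle C')>0$ arbitrarily small, and a window with
$1\le Nu\le\Lambda$.

Couple the two fields from the same initial values. At each site, with
probability $1-\eta$ both take the same draw from $\nu$. Otherwise each draws
from the $\nu_j$ for its state, with the same draw if the states are equal. The
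states can differ only if the cones differ or the first cone lies in
$C\triangle C'$. The latter has probability at most $2^du$, as in F4. If $p$
bounds the probability of disagreement at each earlier site, then
$\eta(dp+2^du)$ bounds it at the present one. By induction it never exceeds
$2^{d+1}\eta u$. The two data sets therefore differ with probability at most
$c_0/4$.

By F4, some cone lies in $C\triangle C'$ with probability at least $c_0$, and
some cone lies in $C\cap C'$ with probability $1-o(1)$ as $u\to0$. Two such
cones are equivalent for one of the fields and not for the other. So with
probability at least $3c_0/4-o(1)$ the data are equal and the true matrices
differ. But the two error probabilities sum to at most $c_0/2$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Part (a) combines Theorems~\ref{thm:main}(a) and~\ref{thm:lower}(b). Necessity
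in (b) is Theorem~\ref{thm:lower}(c). For sufficiency, choose countably many
representatives of $\C$ modulo null sets. Let the dictionary list the
partitions generated by finitely many of them. Apply
Theorem~\ref{thm:main}(b), running the estimator with the class
$\{\emptyset\}$ and a slowly growing $M_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By a volume comparison, each point lies in at most $5^d$ balls of level $k$.
Fix a list of length $N'$, and number the level-$k$ balls in the order in which
the list first visits them, breaking ties in a fixed way. There are at most
$5^dN'$ such balls. The $i$th ball is known before the future of its first
visitor is revealed, so visits to it are a predictable selection.

Apply F3 with $x=x_k$ to each $i$, each list and each $k$. The total failure
probability is at most $\sum_k2\cdot5^dN^2e^{-x_k}=\alpha$. Otherwise, summing
over the lists and using the Cauchy--Schwarz inequality shows the following.
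For every occupied ball $E$ whose cones all have one state, $\bar Y_E$ is
within $\rho_E$ of the mean of that state. In particular, any two clusters
contained in the same state are compatible.

Let $\delta=2^{-k}$ satisfy the hypotheses. Each level-$k$ cluster is contained
in one state, so the procedure selects a level $\widehat k\le k$. The
$\delta$-neighborhood of each cone $v$ lies in a level-$k$ ball $E_v$. The
cones in $E_v$ are less than $4\delta$ apart. They therefore share the state of
$v$, and they lie in its level-$\widehat k$ cluster. Since
$n_{E_v}\ge S_{\min}(N,\delta)$, we have $\rho_{E_v}<\Delta/4$. So $E_v$ and
$E_{v'}$ do not agree when $v$ and $v'$ have different states.

Every selected cluster is compatible with itself, and is thus contained in one
state. Two selected clusters are compatible exactly when their states are
equal. Hence $\Ah=\A$.
\end{proof}

\end{document}
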